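# Learning Degrees of Belief in Exchangeable Relational Domains

Claude

*Autonomous unpublished manuscript*

**Abstract** An agent that learns to reason estimates the probabilities of queries one at a time and is corrected when it errs. With $n$ individuals and relations of arity $a$, the known mistake bound is of order $n^a$. We ask what becomes of this bound when the environment is exchangeable, that is, indifferent to the names of the individuals. For $a\ge2$, symmetry barely reduces the logarithm of the number of worlds. Nevertheless, we show that conjunctions of quantified literals, of any length and with any overlaps, can be learned with a number of mistakes polynomial in $\log n$ and the inverse tolerance. The proof rests on a sketching theorem: the probability that two hypergraphs become edge-disjoint under a random renaming can be estimated from separate sketches of polylogarithmic size. We also prove that $\Omega((\log n)^{a-1})$ mistakes are necessary, that the optimum for unary relations is $\Theta(\log\log n)$, and that the bound $n^a$ returns when literals may share quantified variables.

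**Keywords** Learning to reason · Online learning · Exchangeability · Conjunctive queries · Sketching · Knowledge compilation

## 1 Introduction

Much of what an agent knows about a population says nothing about who is who. An epidemiologist may understand how contacts form in a town and yet have no information that distinguishes one resident from another. The questions put to her, however, name people, and they may name a great many. How likely is it that none of five hundred listed pairs have met, while each of forty listed patients has met someone? Her beliefs are symmetric, but the queries are not.

Koriche (2008) showed how degrees of belief can be acquired from such questions, within the *learning to reason* (L2R) framework of Khardon & Roth (1997). The agent estimates the probability of each incoming query, and is corrected when its squared error exceeds a tolerance $\gamma$. Exponentiated gradient updates lead to $O(d/\gamma)$ mistakes, where $d$ is the number of ground atoms. With $n$ individuals and relations of arity $a$, this number is of order $n^a$. The dependence on $d$ is optimal in general, since the atoms can be asked one by one.

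That lower bound needs an environment that treats every atom differently. Many relational models are instead *exchangeable*: renaming the individuals does not change the probability of a world. This study asks how many mistakes are needed, on the quantified conjunctive queries considered by Koriche, when exchangeability is all that the agent knows.

The obvious uses of symmetry do not help. Identifying isomorphic worlds lowers the logarithm of their number by at most $n\log n$, which is negligible against $d$ when $a\ge2$. Symmetrizing the updates is not enough either. If the world is surely empty, the original algorithm errs $\Omega(d)$ times on the single symmetric query "every atom is false", because each update multiplies its odds by at most a constant. Nor can a world be replaced by a small random sample of its individuals, since one query may mention all of them and be refuted by a single fact.

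We show that the number of mistakes is nonetheless polylogarithmic. The table gives the dependence on $n$ for a fixed tolerance $\gamma<1/4$ and a fixed worst-case vocabulary of arity $a$. The first row is known, and the others are proved here.

| Environment | Queries | Optimal mistake bound |
|---|---|---|
| arbitrary | quantified conjunctive | $\Theta(n^a)$ |
| exchangeable, $a=1$ | quantified conjunctive | $\Theta(\log\log n)$ |
| exchangeable, $a\ge2$ | quantified conjunctive | between $\Omega((\log n)^{a-1})$ and $(\log n)^{O(1)}$ |
| exchangeable, $a\ge2$ | conjunctive, with shared variables | $\Theta(n^a)$ |

The upper bound in the third row is also polynomial in $1/\gamma$ and in the number of relation symbols. It requires neither decomposability nor bounded cluster-width. It has two limitations: the exponent given by our proof, which depends only on $a$, is very large, and the online algorithm takes quasi-polynomial time.

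The method is to run exponentiated gradient updates over short random *sketches* of worlds. Most of the work lies in showing that one sketch, built without knowledge of the query, serves for every query.

Section 2 gives the background, and section 3 reduces learning to sketching. Section 4 constructs the sketches and derives the upper bound. Section 5 contains the lower bounds. Related work is discussed in section 6, and open problems in section 7. The proofs of Theorem 1 and Lemma 3 are in the Appendix.

## 2 Exchangeable Relational Reasoning

### 2.1 Conjunctive Query Languages

We use an untyped relational vocabulary with constants $[n]=\{1,\dots,n\}$, where $n\ge2$. An *interpretation* is a set of ground atoms, and quantifiers range over $[n]$. The symbol $\log$ denotes the binary logarithm. An integer $a\ge1$ is fixed throughout, and the constants in $O(\cdot)$ depend only on $a$ unless stated otherwise.

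A *quantified literal* is an atom whose variables are bound by quantifiers of one kind, or the negation of such a formula. A *quantified conjunctive query* is a conjunction of quantified literals. Our upper bound holds for a wider class.

**Definition 1** A *template* is a constant-free first-order formula with at most $a$ free variables. An *instance* is obtained by replacing these variables with distinct constants. For a set $\Phi=\{\varphi_1,\dots,\varphi_r\}$ of templates, the language $\mathcal Q_\Phi$ consists of all conjunctions of instances.

If all relation symbols have arity at most $a$, then $O(1)$ templates per symbol generate all quantified conjunctive queries. To find the template of a literal, replace its distinct constants with distinct variables.

*Example 1* The epidemiologist's question uses the templates $\neg\mathsf{Met}(x,y)$ and $\exists z\,\mathsf{Met}(x,z)$. The instances of the first template in a query form an arbitrary directed graph on $[n]$. Hence there are $2^{\Theta(n^2)}$ queries, even up to renaming.

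### 2.2 Exchangeable Environments

An *environment* is a probability distribution $\mathcal P$ on interpretations, and $\mathbf{Pr}_{\mathcal P}(Q)$ is the probability that $Q$ holds.

**Definition 2** An environment is *exchangeable* if it is invariant under every permutation of $[n]$.

Examples include all Markov logic networks with constant-free formulas (Richardson & Domingos, 2006), and the uniform distribution on the renamings of any single interpretation.

Interpretations and queries can be described by objects of the same kind. A *system* is a list $\mathbf A=(A_1,\dots,A_r)$, where $A_k$ is a set of tuples of distinct constants, with one entry for each free variable of $\varphi_k$. The system $\mathbf A(I)$ lists the instances that are false in the interpretation $I$. The system $\mathbf B(Q)$ lists the instances that occur in the query $Q$. For a uniformly random permutation $\pi$ of $[n]$, define the *avoidance probability*

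$$\alpha(\mathbf A,\mathbf B)=\Pr\big[\pi(A_k)\cap B_k=\varnothing\text{ for all }k\big].$$

This is the probability that a random renaming of $I$ satisfies $Q$ when $\mathbf A=\mathbf A(I)$ and $\mathbf B=\mathbf B(Q)$. Thus, for exchangeable $\mathcal P$,

$$\mathbf{Pr}_{\mathcal P}(Q)=\mathbb E_{I\sim\mathcal P}\ \alpha(\mathbf A(I),\mathbf B(Q)).\tag{1}$$

## 3 Learning to Reason from Sketches

We use the protocol of Koriche (2008). In each trial, an oracle chooses a query $Q$ and the agent announces a belief $\hat y$. If $(\hat y-\mathbf{Pr}_{\mathcal P}(Q))^2>\gamma$, where $\gamma\in(0,1]$, the agent is charged a *mistake* and is told the correct probability. A mistake bound must hold on every sequence of queries.

The algorithm in Figure 1 stores one weighted query per mistake. Its knowledge base induces a distribution on bit strings of length $s$, and a function $f_Q$ gives the degree to which a string supports $Q$. Only the direction of each error is used.

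> **Fig. 1** The sketched EG-L2R algorithm
>
> **Input:** a tolerance $\gamma$, and functions $f_Q:\{0,1\}^s\to[0,1]$
>
> **Initialization:** let $KB$ be the empty list
>
> **Trials:** on receiving a query $Q$
> 1. let $\hat\mu$ be the distribution with $\hat\mu(\sigma)\propto\prod_{(F,w)\in KB}w^{f_F(\sigma)}$
> 2. predict $\hat y=\mathbb E_{\hat\mu}f_Q$
> 3. after a mistake, append $(Q,e^{2\sqrt\gamma})$ to $KB$ if $\hat y$ was too low, and $(Q,e^{-2\sqrt\gamma})$ if it was too high

**Theorem 1** *Suppose that some distribution $\mu$ on $\{0,1\}^s$ satisfies $|\mathbb E_\mu f_Q-\mathbf{Pr}_{\mathcal P}(Q)|\le\sqrt\gamma/2$ for every query $Q$. Then the sketched EG-L2R algorithm makes at most $(2\ln2)\,s/\gamma$ mistakes.*

By (1), it remains to encode a system into a short random string from which its avoidance probabilities can be recovered.

## 4 Sketching Relational Structures

Fix $\epsilon\in(0,1/2]$. We call a quantity *moderate* if it is at most $(r\log n/\epsilon)^{O(1)}$, uniformly over the systems involved. Our goal is a sketch of moderate length.

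A *point* is a pair $(v,u)\in[n]^2$, and a permutation $\pi$ is identified with its set of points $(v,\pi(v))$. A *rectangle* of arity $j$ is a pair $(A,B)$ of subsets of $[n]^j$. Its *members* are the sequences $((v_1,u_1),\dots,(v_j,u_j))$ with $(v_1,\dots,v_j)\in A$ and $(u_1,\dots,u_j)\in B$. Its *weight* is $|A||B|/n^j$. In every rectangle used below, the points of each member are distinct.

A set of points *hits* a rectangle if it contains all the points of some member. It *avoids* a list of rectangles if it hits none of them. So $\alpha(\mathbf A,\mathbf B)$ is the probability that $\pi$ avoids the rectangles $(A_k,B_k)$.

For $S\subseteq[j]$, let $A_S$ be the projection of $A$ onto the positions in $S$. For $x\in[n]^S$, let $\deg_A(x)$ be the number of tuples of $A$ that project to $x$. This degree equals $|A|$ when $S=\varnothing$, and it indicates membership in $A$ when $S=[j]$.

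The construction has four steps. We first reduce the total weight of the rectangles, and next replace $\pi$ with independent points. We then generate the relevant points in a bounded number of layers. Finally, we store in advance everything that these layers can ask for.

### 4.1 Reducing the Weight

A nonempty set $A\subseteq[n]^j$ is *$\kappa$-regular* if, for each $S$, the degrees of any two elements of $A_S$ differ by a factor of at most $\kappa$. Each of these degrees is then within a factor $\kappa$ of $|A|/|A_S|$. Partitions of the following kind are due to Alon et al. (2007).

**Lemma 1** *There is $\kappa=(2\log n)^{O(1)}$ such that every $A\subseteq[n]^j$ with $j\le a$ can be partitioned, in polynomial time, into at most $\kappa$ parts that are $\kappa$-regular.*

*Proof* Classify the tuples of $A$ by the values $\lfloor\log\deg_A(x)\rfloor$ of all their projections $x$. There are at most $\ell=(1+a\log n)^{2^a}$ classes. Let $A'$ be the largest class, and let $[D_S,2D_S)$ be its range of degrees at $S$. Then $|A'|\ge|A|/\ell$ and $|A'_S|\le|A|/D_S$.

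While some $x\in A'_S$ has a positive degree below $D_S/(2^{a+1}\ell)$ in what remains of $A'$, delete the tuples that project to $x$. Each pair $(S,x)$ is treated at most once, so at most $|A|/(2\ell)$ tuples are deleted. The remainder is $2^{a+2}\ell$-regular and has at least $|A|/(2\ell)$ tuples. Make it a part, and repeat on the rest of $A$. The process ends within $O(\ell\log n)$ rounds. □

The next lemma replaces a regular rectangle with a projection of bounded weight. The idea is that of replacing a quasi-sunflower with its kernel (Rossman, 2014).

**Lemma 2** *Let $A,B\subseteq[n]^j$ be $\kappa$-regular sets of tuples with distinct entries, where $j\le a$ and $n\ge4a$. Let $w_S$ be the weight of $(A_S,B_S)$. Given $K\ge1$, choose an inclusion-maximal $S$ with $w_S\le K^{3^{|S|}}$. Then $\pi$ hits $(A_S,B_S)$ without hitting $(A,B)$ with probability $O(K^{3^a}/n+\kappa^4/K)$.*

*Proof* The set $S$ exists because $w_\varnothing=1$. Fix a member $\rho$ of $(A_S,B_S)$, and condition on $\rho\subseteq\pi$. Let $D$ be the number of members of $(A,B)$ that extend $\rho$, and let $X$ count those contained in $\pi$. Then

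$$D\ge\kappa^{-2}\frac{|A||B|}{|A_S||B_S|},\qquad \mathbb EX=(1+O(1/n))\,D\,n^{|S|-j}.$$

Condition further on $\tau\subseteq\pi$, for one extension $\tau$. Classify each extension $\tau'$ by the set $T\supseteq S$ of positions where it carries a point of $\tau$. Such a $\tau'$ lies in $\pi$ with probability at most $(1+O(1/n))n^{|T|-j}$. At most $D$ extensions have $T=S$. For each $T\supsetneq S$, regularity leaves at most $j!\,\kappa^2|A||B|/(|A_T||B_T|)$ extensions. By Chebyshev's inequality,

$$\Pr[X=0]\le\frac{\mathbb EX^2}{(\mathbb EX)^2}-1=O\Big(\frac1n+\kappa^4\sum_{T\supsetneq S}\frac{w_S}{w_T}\Big).$$

The expected number of members $\rho$ contained in $\pi$ is $O(w_S)$. By maximality, $w_T>K^{3\cdot3^{|S|}}$ for $T\supsetneq S$, so that $w_S^2/w_T\le1/K$. A union bound over $\rho$ completes the proof. □

Now partition every $A_k$ and $B_k$ by Lemma 1. Apply Lemma 2, with $K=r\kappa^6/\epsilon$, to each of the at most $r\kappa^2$ pairs formed by a part of $A_k$ and a part of $B_k$. Let $\mathcal R$ be the list of projected rectangles. Its length and total weight are moderate. A permutation that hits a rectangle also hits its projections. Hence, once $n$ exceeds a moderate threshold,

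$$\big|\alpha(\mathbf A,\mathbf B)-\Pr[\pi\text{ avoids }\mathcal R]\big|=O(\epsilon).\tag{2}$$

If $\mathcal R$ contains a rectangle of arity $0$, then nothing avoids it, and we can answer $0$. We assume from now on that it does not.

### 4.2 Independent Points

For $\lambda\in(0,1/2]$, let $Z_\lambda$ contain each point independently with probability $p=\lambda/n$. For a set $Z$ of points, let $Z^\circ$ be the set of its *isolated* points, which share neither their first nor their second coordinate with another point of $Z$. The set $Z_\lambda^\circ$ resembles a constant fraction of a random permutation, and the whole permutation can be reached by extrapolation.

**Lemma 3** *There are numbers $\lambda_1,\dots,\lambda_m\in(0,1/2]$ and $c_1,\dots,c_m$, depending only on $a$ and $\epsilon$, with $m+\sum_i|c_i|\le\epsilon^{-O(1)}$, such that every list $\mathcal R$ of rectangles of arity at most $a$ satisfies*

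$$\Big|\Pr[\pi\text{ avoids }\mathcal R]-\sum_ic_i\Pr[Z_{\lambda_i}^\circ\text{ avoids }\mathcal R]\Big|\le\epsilon+\epsilon^{-O(1)}n^{-1/2}.$$

Put $\eta=\epsilon/(1+\sum_i|c_i|)$, so that $1/\eta$ is moderate. It suffices to estimate, within $O(\eta)$, the probability that $Z^\circ$ avoids $\mathcal R$, where $Z=Z_\lambda$ for a given $\lambda$.

### 4.3 The Layered Process

We enlarge $\mathcal R$ in two stages. The first stage keeps track of isolation. For a set $A$ of tuples and a position $i$, define

$$A^{=i}=\{(v,v_i):v\in A\},\qquad A^{\ne i}=\{(v,c):v\in A,\ c\ne v_i\}.$$

For every $(A,B)$ in $\mathcal R$ and every position $i$, add $(A^{=i},B^{\ne i})$ and $(A^{\ne i},B^{=i})$ to the list. These rectangles have arity at most $a+1$, and neither weighs more than $(A,B)$.

The second stage adds the projections that have many extensions. Let

$$A^{S,t}=\{x\in A_S:2^t\le\deg_A(x)<2^{t+1}\},\qquad 0\le t\le(a+1)\log n.$$

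For $i=a,a-1,\dots,1$, proceed as follows. Let $M_i$ be one plus the number of listed rectangles of arity greater than $i$, plus their total weight. For each listed $(A,B)$ of arity $j>i$ and each $S\subset[j]$ of size $i$, add all the rectangles

$$(A^{S,t},B^{S,t'})\quad\text{such that}\quad 2^{t+t'}n^{i-j}>\eta/M_i^2.\tag{3}$$

This step adds $O(M_i\log^2n)$ rectangles. Since $\sum_t2^t|A^{S,t}|\le|A|$, and likewise for $B$, their total weight is $O(M_i^3/\eta)$. The final list $\mathcal R^*$ therefore has moderate length, and its total weight is at most some moderate $W\ge1$ that does not depend on the systems.

A set of points is *marked* if it is the set of points of a member of a rectangle in $\mathcal R^*$. Marked sets have two useful properties.

First, let $U$ be the union of the marked sets contained in $Z$. Whenever $Z$ contains a member of a rectangle of $\mathcal R$, the set $U$ contains that member and every point of $Z$ that spoils its isolation. Since $U\subseteq Z$,

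$$Z^\circ\text{ avoids }\mathcal R\iff U^\circ\text{ avoids }\mathcal R.\tag{4}$$

Second, every unmarked set $\rho$ of size $i$, with $1\le i\le a$, satisfies

$$\sum_{\text{marked }\tau\supseteq\rho}p^{|\tau\setminus\rho|}=O(\eta/M_i).\tag{5}$$

Indeed, there are at most $M_i$ rectangles of arity $j>i$, and at most $(a+1)!$ ways of placing the points of $\rho$ among the positions of each. Since $\rho$ is unmarked, any placement that has an extension fails the test in (3). It then has at most $4n^{j-i}\eta/M_i^2$ extensions, and (5) follows because $p\le1/n$.

The *base* $\beta(\tau)$ of a marked set $\tau$ is the union of its marked proper subsets.

**Definition 3** The *layered process* starts with $U_0=\varnothing$. In layer $j=1,\dots,a+1$, each marked set $\tau$ of size $j$ with $\beta(\tau)\subseteq U_{j-1}$ is selected independently with probability $p^{|\tau\setminus\beta(\tau)|}$. Then $U_j$ is the union of all the sets selected so far.

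*Example 2* Consider a rectangle of arity two, so that $A$ and $B$ are graphs. A single point is marked when it matches two vertices whose degrees have a large product. Layer 1 chooses such points. Layer 2 then finds the common edges between chosen points, attaches further edges to these points, and creates edges that touch none of them.

**Lemma 4** *The family selected by the layered process is within total variation distance $O(\eta)$ of the family of marked sets contained in $Z$.*

*Proof* List the marked sets in order of nondecreasing size. For each $\tau$, let $H_\tau(Z)$ record which earlier sets are contained in $Z$. On this history, the condition $\beta(\tau)\subseteq U_{|\tau|-1}$ is equivalent to $\beta(\tau)\subseteq Z$. Writing $\nu=\tau\setminus\beta(\tau)$, the layered process would thus select $\tau$ with probability $p^{|\nu|}\mathbf 1[\beta(\tau)\subseteq Z]$. Coupling the two processes one decision at a time bounds their distance by $\sum_\tau e_\tau$, where

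$$e_\tau=\mathbb E\,\Big|\Pr[\tau\subseteq Z\mid H_\tau]-p^{|\nu|}\mathbf 1[\beta(\tau)\subseteq Z]\Big|.$$

Let $g(H_\tau)$ be the sign of the difference inside the absolute value. Conditioned on containing $\nu$, the set $Z$ is distributed as $Z\cup\nu$. Hence

$$e_\tau=p^{|\nu|}\,\mathbb E\Big[\mathbf 1[\beta(\tau)\subseteq Z]\,\big(g(H_\tau(Z\cup\nu))-g(H_\tau(Z))\big)\Big].$$

Adding $\nu$ changes the history only if some earlier marked set $\tau'$ meets $\nu$ and lies in $Z\cup\nu$. Therefore

$$e_\tau\le2p^{|\tau|}\sum_{\text{earlier }\tau'\text{ meeting }\nu}p^{|\tau'\setminus\tau|}.$$

For such a $\tau'$, put $\rho=\tau'\cap\tau$. This is a proper subset of $\tau$, because $\tau'\ne\tau$ and $|\tau'|\le|\tau|$. It meets $\nu$, so by the definition of the base it is unmarked. Grouping the sets $\tau'$ by $\rho$ and applying (5), we obtain

$$\sum_\tau e_\tau=O\Big(\sum_{i=1}^a\frac\eta{M_i}\sum_{\text{marked }\tau,\ |\tau|>i}p^{|\tau|}\Big)=O(\eta).\qquad\square$$

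### 4.4 The Sketch

The list $\mathcal R^*$ depends on both systems. However, each side of each rectangle comes from a short list that depends on one system only. The *catalogue* of a system consists of:

- the projections of the parts given by Lemma 1;
- the sets $A^{=i}$ and $A^{\ne i}$, for each such projection $A$;
- all sets obtained from these by repeating the operation $A\mapsto A^{S,t}$, with $S$ a nonempty proper subset of the positions.

The last operation lowers the arity, so the catalogue has a moderate number of entries. An entry is named by the operations that produce it.

Put $N=\lceil W/\eta^2\rceil$. For an entry $A$, a set $S$ of positions and $x\in[n]^S$, a *record* consists of $\deg_A(x)$ and, if this is positive, $N$ independent uniform samples from the tuples of $A$ that project to $x$.

**Definition 4** The *basic sketch* of a system has $a+2$ pages. Let $V_0=\varnothing$. Page $h$ holds a fresh record, labelled by $(A,S,x)$, for every entry $A$, every $S$, and every $x\in V_{h-1}^S$. The set $V_h$ consists of the constants that occur in the samples on the first $h$ pages.

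In particular, page 1 gives the sizes of all entries. If $|V_{h-1}|$ is moderate, then so are $|V_h|$ and the length of page $h$. The basic sketch thus has moderate length, and it can be computed in polynomial time.

**Lemma 5** *From independent basic sketches of $\mathbf A$ and $\mathbf B$, a randomized procedure with a moderate number of steps produces a bit whose mean is within $O(\eta)$ of $\Pr[Z^\circ\text{ avoids }\mathcal R]$.*

*Proof* The choices made in Lemma 2 and in (3) depend only on the sizes of entries. So the two first pages suffice to write down $\mathcal R$ and $\mathcal R^*$ as lists of pairs of names.

We simulate the sets $U_j$ of the layered process, maintaining $U_j\subseteq V_j\times V'_j$, where the prime refers to the second sketch. A marked set equal to its base brings no new point and can be ignored.

In layer $j$, consider each rectangle $(A,B)$ of arity $j$ in $\mathcal R^*$, each $S\subsetneq[j]$, and each $S$-indexed sequence $\rho$ of points of $U_{j-1}$. Let $x$ and $y$ be the two sides of $\rho$, and put $q=p^{j-|S|}$. Draw a Poisson variable with mean

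$$-\ln(1-q)\,\deg_A(x)\deg_B(y)\ \le\ 2q\,\deg_A(x)\deg_B(y).\tag{6}$$

Form that many extensions of $\rho$, each by pairing unused samples from the records of $x$ and $y$ on page $j$. As long as samples last, every extension is thereby drawn at least once with probability $q$, independently of the others.

Keep a drawn member if it passes two tests:

1. The positions in $S$ carry exactly the base of its set of points.
2. It is the first representation of that set as a member of a rectangle in $\mathcal R^*$, ordering representations by rectangle and then lexicographically.

Both tests concern the membership of tuples over $V_j$ and $V'_j$ in catalogue entries, which can be read from page $j+1$. Each marked $j$-set $\tau\ne\beta(\tau)$ with $\beta(\tau)\subseteq U_{j-1}$ has exactly one opportunity to be kept, with the probability required by Definition 3. No other set is kept. After the last layer, we use page $a+2$ to output whether $U_{a+1}^\circ$ avoids $\mathcal R$. With unlimited samples, (4) and Lemma 4 show that this bit has the desired mean.

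It remains to bound the demand for samples. Let $\Lambda_j$ be the sum of the means (6) in layer $j$, which is an increasing function of $U_{j-1}$. Evaluated at $Z$ in place of $U_{j-1}$, it has expectation at most $2^{j+1}W$. By Markov's inequality and Lemma 4, all the $\Lambda_j$ of the layered process are at most $W/\eta$, except with probability $O(\eta)$. A layer with $\Lambda_j\le W/\eta$ makes more than $N$ draws with probability at most $\eta$. We abort and output $0$ if either bound is exceeded, which changes the mean by $O(\eta)$. □

**Theorem 2** *There are a length $s=(r\log n/\epsilon)^{O(1)}$, a randomized map $\mathrm{sk}$ from systems to $\{0,1\}^s$, and a function $f$ with values in $[0,1]$, such that independent sketches of any two systems satisfy*

$$\mathbb E\,\big|f(\mathrm{sk}(\mathbf A),\mathrm{sk}(\mathbf B))-\alpha(\mathbf A,\mathbf B)\big|\le\epsilon.$$

*The map $\mathrm{sk}$ uses at most $s$ fair coins. Both $\mathrm{sk}$ and $f$ are computable in time polynomial in $n$, $r$ and $1/\epsilon$.*

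*Proof* There is a moderate threshold for $n$ above which (2) holds and the error in Lemma 3 is at most $2\epsilon$. Below this threshold, $n$ is itself moderate. The sketch is then the whole system, and $f$ averages over $\lceil\epsilon^{-2}\rceil$ random permutations.

Above the threshold, the sketch consists of $m\lceil\eta^{-2}\rceil$ independent basic sketches. For each $\lambda_i$, average $\lceil\eta^{-2}\rceil$ runs of Lemma 5. Each average has expected absolute error $O(\eta)$. Combine the averages with the coefficients $c_i$, and clip the result to $[0,1]$. By the choice of $\eta$, Lemma 3 and (2), the expected absolute error is $O(\epsilon)$.

Only a moderate number of random choices is made. Each is a uniform choice among at most $n^{a+1}$ objects, or a Poisson variable of moderate mean. A moderate number of fair coins and of digits of precision therefore reproduces the entire experiment within total variation distance $\epsilon$. We append to the sketch the coins needed for decoding, which makes $f$ deterministic. Dividing $\epsilon$ by a constant completes the proof. □

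We can now answer the question of the introduction. Define $f_Q(\sigma)=\mathbb E\,f(\sigma,\mathrm{sk}(\mathbf B(Q)))$, and let $\mu$ be the distribution of $\mathrm{sk}(\mathbf A(I))$ for $I\sim\mathcal P$. By (1) and Theorem 2,

$$|\mathbb E_\mu f_Q-\mathbf{Pr}_{\mathcal P}(Q)|\le\epsilon\quad\text{for all }Q\in\mathcal Q_\Phi.\tag{7}$$

**Theorem 3** *Let $\Phi$ consist of $r$ templates with at most $a$ free variables each. In every exchangeable environment, the sketched EG-L2R algorithm makes at most*

$$(2r\log n/\gamma)^{O(1)}$$

*mistakes on $\mathcal Q_\Phi$, where the exponent depends only on $a$. Apart from reading the query, a trial takes $\exp\big((2r\log n/\gamma)^{O(1)}\big)$ arithmetic operations.*

*Proof* Apply Theorem 1 to (7), with $\epsilon=\sqrt\gamma/2$. To compute a prediction, enumerate the $2^s$ strings $\sigma$ and the coin sequences that define each $f_Q$. □

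Since the query is also sketched, the environment can be compressed to a polylogarithmic number of bits, from which reasoning takes polynomial time.

**Corollary 1** *Every exchangeable environment has a description of $(r\log n/\epsilon)^{O(1)}$ bits from which the probability of any query in $\mathcal Q_\Phi$ can be estimated within $3\epsilon$ in randomized polynomial time. With probability at least $1-2^{-s}$, the sketches of $\lceil2s/\epsilon^2\rceil$ independent interpretations drawn from $\mathcal P$ form such a description.*

*Proof* By Hoeffding's inequality and a union bound, with probability at least $1-2^{s+1}e^{-4s}\ge1-2^{-s}$, the sample average of $f(\cdot,\sigma')$ is within $\epsilon$ of its mean under $\mu$ for all $2^s$ strings $\sigma'$. The same then holds for every $f_Q$, which is a convex combination of these functions. By (7), the sample average of $f_Q$ is within $2\epsilon$ of $\mathbf{Pr}_{\mathcal P}(Q)$. Repeatedly sketching $Q$ estimates this average within $\epsilon$. □

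## 5 Limits of Symmetry

In this section $\gamma\in(0,1/4)$ is fixed, and constants may depend on $\gamma$ and on the templates. The lower bounds apply to all deterministic agents, whatever their running time.

The oracle reveals exact probabilities, whose low-order digits could identify the environment at once. The following form of the separation theorem lets us remove this information.

**Lemma 6** *Let $Q_1,\dots,Q_m$ be queries, and let $T\subset\mathbb R^m$ be finite. Suppose that, for each $t\in T$, some exchangeable environment gives these queries probabilities within $\delta$ of $t$ in every coordinate. If $z+[-\delta,\delta]^m$ lies in the convex hull of $T$, then some exchangeable environment gives them exactly the probabilities $z$.*

*Proof* The attainable vectors form a compact convex set $C$. For every $u\in\mathbb R^m$,

$$u\cdot z+\delta\|u\|_1\le\max_{t\in T}u\cdot t\le\max_{c\in C}u\cdot c+\delta\|u\|_1.$$

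So no hyperplane strictly separates $z$ from $C$. □

### 5.1 Dependence on the Arity

**Theorem 4** *Let $\mathsf R$ have arity $a\ge2$. Every agent makes $\Omega((\log n)^{a-1})$ mistakes in some exchangeable environment, even on conjunctions of ground literals $\neg\mathsf R(c_1,\dots,c_a)$.*

*Proof* Choose an integer $b$ such that $\delta=a/b<1/2-\sqrt\gamma$. Let $L$ be the largest integer with $ab^{2L+1}\le n$. Let $\Delta$ be the set of vectors of $a$ nonnegative integers with sum $L$, so that $|\Delta|=\Omega((\log n)^{a-1})$.

For $Y\subseteq\Delta$, define an exchangeable environment as follows. Give each constant $c$ an independent uniform value $\xi_c\in[0,1]$. Make $\mathsf R(c_1,\dots,c_a)$ true if and only if some $x\in Y$ satisfies $\xi_{c_i}\le b^{-2x_i}$ for all $i$.

For $y\in\Delta$, choose disjoint sets of constants $C_1,\dots,C_a$ with $|C_i|=b^{2y_i+1}$. Let $Q_y$ state that $\mathsf R$ is false throughout $C_1\times\dots\times C_a$.

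If $y\in Y$, then $Q_y$ can hold only when, for some $i$, all values in $C_i$ exceed $b^{-2y_i}$. This has probability at most $ae^{-b}\le\delta$. If $y\notin Y$, then every $x\in Y$ has a coordinate with $x_i\ge y_i+1$. So $Q_y$ can fail only when some $C_i$ contains a value at most $b^{-2y_i-2}$, which has probability at most $a/b=\delta$.

By Lemma 6 with $T=\{0,1\}^\Delta$, every vector in $\{\delta,1-\delta\}^\Delta$ is attained exactly. The oracle asks each $Q_y$ once, and chooses whichever of the two values is farther from the prediction. Since $1-2\delta>2\sqrt\gamma$, every trial is a mistake. □

### 5.2 Monadic Queries

No bound can be independent of the domain size, even for one unary relation.

**Theorem 5** *If the templates have at most one free variable, then $O(\log\log n)$ mistakes suffice in exchangeable environments. For the single template $\neg\mathsf R(x)$, $\Omega(\log\log n)$ mistakes are necessary.*

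*Proof* For the upper bound, put $\epsilon=\sqrt\gamma/2$, and call the set of unary templates violated by a constant its *type*. Round each positive count of a nonempty type down to the nearest number of the form $\lceil(1+\epsilon)^k\rceil$. The rounded counts, together with the truth values of the closed templates, take $O(\log\log n)$ bits. Up to renaming, they describe the system obtained by erasing from each type a random subset, which is at most an $\epsilon$ fraction of it. A constant that witnesses the failure of a query is erased with probability at most $\epsilon$. So every avoidance probability changes by at most $\epsilon$, and Theorem 1 applies with $f_Q$ the avoidance probability of the rounded system.

For the lower bound, fix $0<\zeta<1-2\sqrt\gamma$. Put $m=\lfloor\sqrt{\log n}\rfloor$ and $b=\lceil2(m+1)/\zeta\rceil$, so that $b^{2m+1}\le n$ for large $n$. For $y\in[m]$, let $Q_y$ state that $\mathsf R$ is false on the first $b^{2y+1}$ constants. For $x\in[m+1]$, make the atoms true independently with probability $b^{-2x}$. The probability of $Q_y$ is then within $1/b$ of $\mathbf 1[y<x]$.

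These indicator vectors have convex hull $\{1\ge z_1\ge\dots\ge z_m\ge0\}$. For each $x$, the vector

$$z_y=(1-\zeta)\,\mathbf 1[y<x]+\zeta\,\frac{m+1-y}{m+1}$$

satisfies all these inequalities with slack at least $2/b$. By Lemma 6, it is attained exactly. Each query now has two possible answers, more than $2\sqrt\gamma$ apart, which reveal only whether $y<x$. A binary search for $x$ forces $\lfloor\log(m+1)\rfloor$ mistakes. □

### 5.3 Shared Variables

In Koriche's languages, a quantified variable occurs in only one literal. This restriction was introduced to make inference tractable. The next result shows that, without some such restriction, symmetry may not help learning either.

**Proposition 1** *With a binary symbol $\mathsf{Next}$ and an $a$-ary symbol $\mathsf R$, existentially quantified conjunctions of atoms force $n^a$ mistakes in exchangeable environments.*

*Proof* Let $\mathsf{Next}$ be the directed path $1\to2\to\dots\to n$, let $\mathsf R$ be any set $Y\subseteq[n]^a$, and rename the constants uniformly at random. The query

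$$\exists x_1\cdots\exists x_n\ \Big(\mathsf R(x_{i_1},\dots,x_{i_a})\wedge\bigwedge_{k<n}\mathsf{Next}(x_k,x_{k+1})\Big)$$

has probability $1$ if $(i_1,\dots,i_a)\in Y$, and $0$ otherwise. The oracle can choose these $n^a$ answers freely. □

## 6 Related Work

### 6.1 Learning to Reason

The $O(d/\gamma)$ bound of Koriche (2008) builds on Kivinen & Warmuth (1997), as does Theorem 1. The same logarithmic dependence on the number of worlds appears in private query release (Hardt & Rothblum, 2010) and in online selectivity estimation (Shen et al., 2026). To our knowledge, no better order was available for exchangeable environments with $a\ge2$. The link between short one-way messages and mistake bounds is familiar for Boolean concepts (Feldman & Xiao, 2015). Our contribution is the construction of these messages.

### 6.2 Lifted Reasoning and Compilation

Niepert & Van den Broeck (2014) explain tractable inference through the sufficient statistics of exchangeable models. For unary relations, these statistics are type counts, which yield $O(\log n)$ mistakes. Theorem 5 improves this exponentially. Kuželka et al. (2018) estimate relational marginals on fragments with a bounded number of individuals, and Ge et al. (2026) combine implicit learning with lifted reasoning about moments. In our setting, the environment may be any exchangeable distribution, and a query may involve every individual and $\Theta(n^a)$ literals.

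For arbitrary environments, a description that approximates all ground conjunctions to a small constant accuracy needs $\Omega(d^2)$ bits (Liberty et al., 2016; Chierichetti et al., 2026). Under exchangeability, Corollary 1 reduces this to a polynomial in $\log d$. Its sampling step follows Babai & Kimmel (1997).

### 6.3 Sparse Random Structures

The three kinds of edges in Example 2 appear in the representation of exchangeable measures on the plane (Kallenberg, 1990) and in the limit laws of Bernoulli quadratic forms (Bhattacharya et al., 2021). The planting argument in Lemma 4 is in the spirit of the Chen–Stein method (Arratia et al., 1989). These works analyze a given random structure. Theorem 2 has a further requirement: each system must be summarized before the other is known, so the summary has to serve at every scale the other system may probe.

## 7 Conclusions

For conjunctions of quantified literals, exchangeability reduces the cost of learning degrees of belief from polynomial to polylogarithmic in the size of the domain. The reduction holds at every arity and for queries of every length. It depends on the query language, and it can disappear when variables are freely shared.

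Several questions remain. We have not determined the optimal exponent of $\log n$ for $a\ge2$, and the gap between $a-1$ and our upper bound is wide. Our online algorithm is not efficient in Koriche's sense, because it enumerates all sketches. Corollary 1 shows that a short hypothesis with polynomial-time inference always exists, but we do not know how to find one in polynomial time from queries alone. Finally, we have treated a single sort of individuals. It would be interesting to know which smaller permutation groups give a similar reduction.

## Appendix

*Proof of Theorem 1* The relative entropy $\mathrm{KL}(\mu\|\hat\mu)$ is nonnegative, and it is initially at most $s\ln2$. Consider a mistake on $Q$, and let $\zeta=\pm2\sqrt\gamma$ be the natural logarithm of the appended weight. By hypothesis, $\mathbb E_\mu f_Q-\hat y$ has the sign of $\zeta$ and absolute value at least $\sqrt\gamma/2$. Hoeffding's lemma gives $\ln\mathbb E_{\hat\mu}e^{\zeta f_Q}\le\zeta\hat y+\zeta^2/8$. The update therefore lowers the relative entropy by

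$$\zeta\,\mathbb E_\mu f_Q-\ln\mathbb E_{\hat\mu}e^{\zeta f_Q}\ \ge\ \zeta(\mathbb E_\mu f_Q-\hat y)-\frac{\zeta^2}8\ \ge\ \frac\gamma2.\qquad\square$$

*Proof of Lemma 3* Let $\pi_\theta$ keep each point of $\pi$ independently with probability $\theta$, and put $F(\theta)=\Pr[\pi_\theta\text{ avoids }\mathcal R]$. We first express $F(1)$ through values of $F$ at small $\theta$, and then compare $\pi_\theta$ with isolated points.

*A bound in the complex plane.* Take a finite family of sets of size at most $a$, and delete each element independently with probability $x$. Let the polynomial $g(x)$ be the probability that every set loses an element. We claim that $|g(x)|\le1$ for complex $|x|\le1/(2a)$.

We use induction on the number of sets. The empty family has $g=1$. Otherwise, choose a set $\{z_1,\dots,z_k\}$ and split on its first deleted element. This gives

$$g(x)=\sum_{i=1}^k(1-x)^{i-1}x\,g_i(x).$$

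Here $g_i$ corresponds to the family obtained by discarding the sets that contain $z_i$, and erasing $z_1,\dots,z_{i-1}$ from the others. By induction, $|g(x)|\le(1+|x|)^k-1\le e^{1/2}-1$, which proves the claim.

For $\theta\in(0,1]$, conditioning on $\pi_\theta$ shows that $x\mapsto F(\theta(1-x))$ is an average of such polynomials. By Cauchy's estimate, its coefficient of $x^k$ has absolute value at most $(2a)^k$.

*Extrapolation.* Put $\delta=1/(100a)$. For an integer $D\ge1$, take the nodes $x_i=\delta(1+i/D)$, where $0\le i\le D$. The Lagrange coefficients $\ell_i$ for evaluation at $0$ satisfy

$$\sum_i|\ell_i|\le\sum_i\frac{(2D)^D}{i!\,(D-i)!}\le(4e)^D.$$

At each node, the terms of degree greater than $D$ contribute at most $\sum_{k>D}25^{-k}\le25^{-D}$. Hence

$$\Big|F(\theta)-\sum_i\ell_iF(\theta(1-x_i))\Big|\le(4e/25)^D\le2^{-D}.\tag{8}$$

Starting from $F(1)$, substitute (8) into every term, for $200a$ rounds. If the current coefficients have absolute sum at most $C\ge1$, take $D=\lceil\log(200aC/\epsilon)\rceil$. The round then adds an error of at most $\epsilon/(200a)$. It multiplies both $C$ and the number of terms by at most $(4e)^D=(C/\epsilon)^{O(1)}$. At the end,

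$$\Big|F(1)-\sum_{i=1}^mc_iF(\theta_i)\Big|\le\epsilon,\qquad m+\sum_i|c_i|\le\epsilon^{-O(1)},$$

with explicit rational numbers $c_i$ and $\theta_i$. Every $\theta_i$ lies between $(1-2\delta)^{200a}\ge e^{-5}$ and $(1-\delta)^{200a}\le e^{-2}$.

*Isolation.* Let $\theta\in[e^{-5},e^{-2}]$. Since $e^{-2}<1/(2e)$, there is $\lambda\in(0,1/2]$ with $\lambda e^{-2\lambda}=\theta$. The size $X$ of $Z_\lambda^\circ$ satisfies

$$\mathbb EX=n^2p(1-p)^{2n-2}=\theta n+O(1),$$

$$\mathbb EX(X-1)=n^2(n-1)^2p^2(1-p)^{4n-6}=\theta^2n^2+O(n).$$

So $\mathbb E|X-\theta n|=O(\sqrt n)$, and the same is true of the size of $\pi_\theta$. By symmetry, each of the two sets, conditioned on its size, is a uniformly random partial matching of that size.

Let $h(k)$ be the probability that a uniform partial matching of size $k$ hits a rectangle of $\mathcal R$. For $k\le k'$, passing from a matching of size $k'$ to a random submatching of size $k$ destroys a given member with probability at most $a(k'-k)/k'$. Thus $|h(k)-h(k_0)|\le a|k-k_0|/k_0$ for all $k$, where $k_0=\lceil\theta n\rceil$. It follows that

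$$\big|F(\theta)-\Pr[Z_\lambda^\circ\text{ avoids }\mathcal R]\big|=O(n^{-1/2}).$$

Applying this to each $\theta_i$ completes the proof. □
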